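# Trip-Level Differentially Private Range Counting in Planar Graphs with Near-Optimal Error

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies range counting on a public undirected planar graph with $n$ vertices and unique shortest paths, when the record to be protected may be an entire trip along a shortest path. A range is a simple path made of $k$ shortest paths, or the region inside a simple cycle made of $k$ shortest paths. A query counts the visits that the trips pay to the range. For a shortest path, this is the number of distinct trips that meet it. For $\varepsilon\le1$, we give an $\varepsilon$-differentially private mechanism that answers all queries with error $\tilde O(kn^{1/4}/\varepsilon)$ with high probability. For $k=1$ this matches, up to logarithmic factors, the optimal error for protecting one event on one edge, although a trip may have $n-1$ edges. For $k\le\sqrt n$ (and $k\ge8$ for regions), the bound is optimal up to logarithmic factors among mechanisms that answer all ranges with probability $1-1/n$. On general graphs, protecting trips requires error $\Omega(n^{1/3}/\varepsilon)$. For word-sized integer lengths and counts, the answers can be stored in $n^{1+o(1)}$ space and retrieved in $k\log^{2+o(1)}n$ time.**

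***Index Terms*—range query, differential privacy, planar graphs, trajectories, shortest paths**

## I. Introduction

Sensors on a road network record pickups, accidents and passing vehicles. Analysts want totals of these records along a route or inside a district, and the people who generate them want to stay hidden. Ghosh, Ding, Sarkar and Gao [11] formalized this as differentially private range counting in a planar graph, with two kinds of ranges:

- *$1D$ ranges:* paths composed of a few shortest paths.
- *$2D$ ranges:* regions whose boundary is composed of a few shortest paths.

Their notion of privacy covers one event on one edge or face. A moving vehicle leaves an event on every edge that it uses, and these events reveal one another. The conclusion of [11] poses range queries on mobile objects as an open problem.

This paper solves that problem for objects that travel along shortest paths, ignoring the times of travel. In the worst case, hiding a whole trip costs only a polylogarithmic factor more than hiding one event.

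### A. Related Work

**Private Range Queries on Shortest Paths.** The main theorem of [11] (Theorem 3.7, extended in Theorem 4.2) states error $O(\frac1\varepsilon\log^{3.5}n\log\log n\log\frac1\delta)$ with failure probability $\delta$. That bound does not hold in the worst case. Lemma 3.4 of [11] bounds the number of partial sums containing an edge on average, whereas privacy requires a bound for every edge. Bodwin et al. [2] later constructed planar graphs whose shortest paths have hereditary discrepancy $\tilde\Omega(n^{1/4})$, which forces error of that order. Theorem 6.2 below gives a self-contained proof of such a lower bound.

For events on edges, Deng et al. [7] obtained error $\tilde O(n^{1/3}/\varepsilon)$ under pure privacy and $\tilde O(n^{1/4}/\varepsilon)$ under approximate privacy. Ashvinkumar et al. [1] reached $\tilde O(n^{1/4}/\varepsilon)$ under pure privacy. These results hold in all undirected graphs and settle the exponent for single events. Applied to trips through group privacy, they lose a factor equal to the number of edges in a trip.

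**Records with Spatial Extent.** Fanaeepour and Rubinstein [9] count users' regions with noisy Euler histograms on a grid, and Ghane et al. [10] give a data-dependent method for range queries on trajectories. We know of no earlier worst-case bound specific to trips in planar graphs. The best that we can extract from general results is $\tilde O(\sqrt n/\varepsilon)$ for $k=1$. The query matrix is Boolean of rank $O(n)$, so its factorization norm is $O(\sqrt n)$ [12], and the mechanisms of [15] apply.

### B. Our Contribution

Let $G$ be a public undirected planar graph with unique shortest paths, and let $0<\varepsilon\le1$. A trusted curator holds trips along shortest paths, together with events on edges and in faces.

- **Accuracy (Theorem 4.3).** One $\varepsilon$-differentially private release answers all $1D$ and $2D$ ranges. With probability $1-\delta$, every range defined by $k$ shortest paths has error $O(\frac k\varepsilon n^{1/4}\log^4n\log\frac n\delta)$. Privacy covers any one event or any one whole trip.
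- **Efficiency (Theorem 5.1).** For word-sized integer lengths and counts, the release has size $O(n)$. It can be indexed in $n^{1+o(1)}$ space with query time $k\log^{2+o(1)}n$.
- **Optimality (Theorems 6.2 and 6.3).** Answering all ranges with probability $1-1/n$ requires error $\Omega(kn^{1/4}/(\varepsilon\log^2n))$ for $k\le\sqrt n$ (and $k\ge8$ in $2D$), even for single events. Without planarity, trips require error $\Omega(n^{1/3}/\varepsilon)$ already for $k=1$.

The gain is in what is protected. For single events we do not improve the upper bound of [1], and for events in faces the exponent $1/4$ can also be reached by classical methods [4], [14].

The main new ingredient is a system of partial sums, or $p$-sums, that detects when two shortest paths meet, whether they cross or only touch. We cut each path into $\tilde O(\sqrt n)$ pieces and mark $O(\log n)$ of them. Every meeting of two paths is then witnessed by exactly one pair of pieces that contains a marked piece.

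Several tools are borrowed. Dyadic $p$-sums come from [3], the greedy path cover from [1], [2], and the analysis of random levels from skip lists [16]. Evaluating a region on its boundary follows [11], [17]. The sparse Laplace perturbation of Section IV-A is due to Zou [18].

## II. Preliminaries

### A. Data model and range queries

The graph $G$ is connected, simple and drawn in the plane. It has $n\ge3$ vertices and positive edge lengths. The shortest path $P(u,v)$ between any two vertices is unique. Hence shortest paths are *consistent*: any shortest path through $u$ and $v$ contains $P(u,v)$.

A *record* is a *trip* $P(u,v)$, possibly with $u=v$, or an *event*, which is a point inside an edge or a face. A database is a multiset of records.

A $1D$ range is a simple path with at least one edge. A $2D$ range is the closed bounded region enclosed by a simple cycle. A range has *complexity* $k$ if this path or cycle is a concatenation of at most $k$ shortest paths. Its count is
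$$c(R)=\sum_{\text{records }t}\#\{\text{connected components of }t\cap R\}.$$
For events this is the count of [11]. A trip is counted once per visit to $R$. If $R$ contains the shortest path between any two of its vertices, as it does when $R$ is a shortest path, each trip is counted at most once.

We subdivide every edge at a generic point, which keeps shortest paths unique and multiplies $n$ by at most four. An event on an edge then becomes a one-vertex trip, so only trips and face events remain.

### B. Differential privacy

Two databases are *adjacent* if they differ by adding or removing one record.

**Definition 2.1 ([8]).** *A mechanism $\mathcal M$ is $\varepsilon$-differentially private if $\Pr[\mathcal M(D)\in H]\le e^\varepsilon\Pr[\mathcal M(D')\in H]$ for all adjacent $D,D'$ and all measurable $H$.*

Throughout, $0<\varepsilon\le1$, and $0<\delta<1/2$ is a failure probability. We assume exact sampling of real-valued noise.

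### C. Darts, segments and routes

A *corner* is the angle between two consecutive edges around a vertex. Into every corner we draw three short dangling arcs: one *query stub* and two *data stubs*. A *dart* is a stub or a half of an edge. There are $O(n)$ darts.

A *segment* is a directed shortest path, possibly a single vertex, with a dart by which it enters its first vertex and a dart by which it leaves its last. It thus has an *in-dart* and an *out-dart* at each vertex, and we require these to differ. A *route* is a segment whose two end darts are stubs. There are $N=O(n^2)$ routes, one for each ordered pair of distinct stubs.

Let $\mathrm{In}(P)$ be the set of in-darts of $P$. Let $\mathrm{Right}(Q)$ be the set of darts that, at some vertex of $Q$, come strictly after the in-dart and strictly before the out-dart in counterclockwise order. Define
$$\Lambda(P,Q)=|\mathrm{In}(P)\cap\mathrm{Right}(Q)|.$$
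By consistency, $P$ enters every common vertex except the first along an edge of $Q$. So $\Lambda(P,Q)\in\{0,1\}$, and it equals $1$ exactly when $P$ joins $Q$ from the right. Section IV reduces all range counts to $\Lambda$.

### D. Rectangle partitions

A *rectangle partition* of a set of pairs expresses it as a disjoint union of nonempty products $A\times B$. Its *load* is the largest number of sets $A$, or of sets $B$, that contain one element.

A *stabbing condition* requires that a point of $\{1,\dots,O(n)\}$ attached to one member of a pair lie in an interval attached to the other. Comparisons are a special case. Split each interval into $O(\log n)$ dyadic intervals, and make one rectangle per dyadic interval. This partitions the pairs satisfying the condition with load $O(\log n)$. Imposing a further stabbing condition inside each rectangle multiplies the load by $O(\log n)$.

## III. Partial Sums for Meetings of Shortest Paths

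Algorithm 1 outlines the construction. It does not look at the data.

**Algorithm 1** Build the $p$-sums of $G$

1. Cover $G$ by shortest paths with random levels, and derive *blocks* from them (Section III-B).
2. In each block, partition the pairs of *passages* with $\Lambda=1$ into rectangles (Section III-A).
3. Attach a Type-I and a Type-II $p$-sum to every rectangle (Section III-D).

### A. Paths that enter and leave through one face

Let $C$ be a connected subgraph of $G$ with a designated face. A *port* is a dart at a vertex of $C$ that belongs to no edge of $C$ and points into that face. A *passage* of $C$ is a segment whose path lies in $C$ and whose end darts are ports.

**Lemma 3.1.** *The pairs $(\sigma,\tau)$ of passages of $C$ with $\Lambda(\sigma,\tau)=1$ have a rectangle partition of load $O(\log^3n)$.*

*Proof:* Work on the sphere. Since $C$ is connected, a thin neighborhood of the complement of the designated face is a closed disc $\Delta$. The ports are arcs from $C$ to distinct points of $\partial\Delta$, and we number them in order along $\partial\Delta$. Each passage is a simple arc across $\Delta$.

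Suppose that $\sigma$ and $\tau$ meet. If the entry port of $\sigma$ is a port of $\tau$, then $\Lambda(\sigma,\tau)=0$. Otherwise $\sigma$ stays on one side of $\tau$ until the first common vertex, and its entry port determines the side. So for passages that meet, $\Lambda$ depends only on the order of the four entry and exit ports, equalities included. There are $O(1)$ such orders. It suffices to partition, for each order, the pairs that meet.

Split the passages according to whether the entry or the exit port is smaller. Write $a<b$ for the ports of $\sigma$ and $c<d$ for those of $\tau$. Up to exchanging $\sigma$ and $\tau$, there are three cases.

*A shared port.* All such pairs meet. Group them by the shared port. At most one comparison or equality remains, so the load is $O(\log n)$.

*Interleaved ports, $a<c<b<d$.* All such pairs meet, by the Jordan curve theorem. The conditions $c\in(a,b)$ and $d>b$ give load $O(\log^2n)$.

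*Non-interleaved ports, $a<c<d<b$ or $a<b<c<d$.* Each of these orders is expressed by at most two comparisons, which give rectangles of load $O(\log^2n)$. Fix one such rectangle $A\times B$. Let $i$ and $j$ be the smallest and largest ports used in $B$. The ports of $B$ lie in $[i,j]$, and those of $A$ lie outside it.

Join ports $i$ and $j$ by a path $\Gamma$ that is shortest within $C$. If a passage and $\Gamma$ share vertices $u$ and $v$, then $P(u,v)$ lies in $C$, so $\Gamma$ contains it too. Every passage therefore meets $\Gamma$ in a connected set, possibly empty. It follows that each part of a passage off $\Gamma$ contains one of its ends on $\partial\Delta$.

Hence, for $\sigma\in A$ and $\tau\in B$, the sets $\sigma\setminus\Gamma$ and $\tau\setminus\Gamma$ lie on opposite sides of $\Gamma$. So $\sigma$ and $\tau$ meet if and only if the intervals $\sigma\cap\Gamma$ and $\tau\cap\Gamma$ intersect. Two intervals $[s,t]$ and $[s',t']$ intersect if and only if $s'\in[s,t]$ or $s\in(s',t']$. These two stabbing conditions are mutually exclusive, so the final load is $O(\log^3n)$. □

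### B. Hierarchic decomposition

**Hooks.** While some shortest path has more than $\sqrt n$ vertices outside the paths chosen so far, choose it as a *base path*. There are at most $\sqrt n$ base paths, and every shortest path has at most $\sqrt n$ vertices outside their union.

Fix a root $r$. Each base path, together with the shortest path from $r$ to one of its ends, forms a *major hook*. Each path $P(r,v)$, for $v$ a vertex of $G$, is a *minor hook*. Every hook is connected and contains $r$.

**Levels.** Let $L=\lceil\log_2n\rceil$. Each hook draws an independent $Y\in\{0,\dots,L\}$ with $\Pr[Y\le i]=2^{i-L}$. Its *level* is $Y$ if it is major and $L+1+Y$ if it is minor. The level $\ell(v)$ of a vertex is the least level of a hook containing it. Let $S_i$ be the union of the hooks of level at most $i$. It is connected or empty.

**Blocks.** List the shortest paths that make up the hooks in order of level. The first listed path containing a vertex is its *owner*. There are two kinds of blocks.

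- A *track* is a maximal subpath of a listed path that consists of vertices owned by that path. Its level is the common level of its vertices, and its designated face is its only face. The tracks partition the vertices.
- A *room of level $i$*, for $S_i\ne\emptyset$, is a connected component of $G-V(S_i)$. Its designated face is the one containing the connected graph $S_i$. Every edge from the room to $S_i$ lies in this face. Rooms of different levels count as different blocks.

**Canonical passages.** A route $P$ has the following *canonical passages*, each with the darts it inherits from $P$:

- its intersection with each track that it meets;
- for each $i$, each maximal run of vertices of level greater than $i$, except the runs that contain an end vertex of $P$.

The former are passages of tracks, and the latter are passages of rooms of level $i$. A canonical passage has the level of its block.

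For $v\in P$, define
$$h_P(v)=\max\Big\{\min_{u\preceq v}\ell(u),\ \min_{u\succeq v}\ell(u)\Big\},$$
where $\preceq$ is the order along $P$. Both minima are constant on each canonical passage. Call a canonical passage *marked* if its level equals its value of $h_P$.

**Observation 3.2.** *A vertex $v\in P$ lies in exactly one canonical passage of each level $i$ with $h_P(v)\le i\le\ell(v)$, and in no others. The block of this passage depends only on $v$ and $i$. It is a room if $i<\ell(v)$ and a track if $i=\ell(v)$.*

### C. Counting canonical passages

**Lemma 3.3.** *Every route has $O(\sqrt n\log n)$ canonical passages. With probability at least $1/2$ over the levels, every route has $O(\log n)$ marked ones.*

*Proof:* Fix a route $P$. By consistency, two consecutive vertices of $P$ with the same owner lie on the same track. Track passages are thus separated by edges $uv$ of $P$ whose ends have different owners. Charge such an edge to the earlier owner $H$. The path $H$ contains exactly one of $u$ and $v$, and $P\cap H$ is a subpath. So each listed path is charged at most twice.

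The paths of major hooks receive at most $4\sqrt n$ charges. An edge charged to a minor hook has both ends outside the base paths, and $P$ has at most $\sqrt n$ such edges. Hence there are at most $5\sqrt n+1$ track passages. The room passages of one level are disjoint unions of track passages. Summing over the $O(\log n)$ levels proves the first claim.

Call $v\in P$ a *forward minimum* if no earlier vertex of $P$ has smaller level, and define backward minima symmetrically. A track passage is marked if and only if it consists of forward minima or of backward minima.

Consider a marked room passage of level $i$, and suppose that the least level before it is $i$; the other case is symmetric. The vertex just before it has level at most $i$, so it is a forward minimum of level $i$. Thus every marked room passage is next to a marked track passage of the same level. It now suffices to count the track passages of forward minima, for every directed shortest path.

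Order the hooks meeting $P$ by their first vertex on $P$, breaking ties independently of the levels. Call a hook *leading* if no earlier hook has smaller level. The owner of a forward minimum $v$ belongs to a leading hook. Indeed, every earlier hook contains some $u\preceq v$, and so has level at least $\ell(u)\ge\ell(v)$.

Let a track passage of forward minima start at $v$, with predecessor $u$. The edge $uv$ is charged to the owner of $v$ or of $u$. In the second case $\ell(u)\le\ell(v)$, so $u$ is also a forward minimum. Either way, the charge goes to a leading hook. With $\kappa$ leading hooks there are therefore at most $4\kappa+1$ such passages.

To bound $\kappa$, scan the major hooks and the minor hooks separately. In each scan, count the hooks whose $Y$ is at most the current minimum. While that minimum is positive, each counted hook lowers it with probability $1/2$, independently of the past. It can be lowered at most $L$ times. By Hoeffding's inequality, more than $20L+1$ hooks are counted in this phase with probability at most $n^{-8}$. Afterwards only hooks with $Y=0$ are counted. There are at least $20L$ of those with probability at most $\binom n{20L}2^{-20L^2}\le1/(20L)!$.

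A union bound over the two scans and the $n^2$ directed shortest paths finishes the proof. □

The second claim can be checked in polynomial time. We redraw the levels until it holds.

### D. The two types of $p$-sums

Apply Lemma 3.1 to every block. Each rectangle $A\times B$ yields two $p$-sums:

- **Type I.** A route $P$ *contributes* if it has a marked canonical passage in $A$. A route $Q$ *reads* the $p$-sum if it has any canonical passage in $B$.
- **Type II.** A route $P$ contributes if it has an unmarked canonical passage in $A$. A route $Q$ reads the $p$-sum if it has a marked canonical passage in $B$.

**Lemma 3.4.** *For all routes $P$ and $Q$, the number of $p$-sums that $P$ contributes to and $Q$ reads is $\Lambda(P,Q)$.*

*Proof:* Let $v$ be a common vertex. By Observation 3.2, $v$ lies in canonical passages of $P$ and $Q$ in a common block exactly at the levels $i$ with $\max\{h_P(v),h_Q(v)\}\le i\le\ell(v)$. At least one of the two passages is marked if and only if $i=\max\{h_P(v),h_Q(v)\}$. Since $\Lambda$ is a sum over common vertices,
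$$\Lambda(P,Q)=\sum_{(\sigma,\tau)}\Lambda(\sigma,\tau).$$
Here $\sigma$ and $\tau$ range over canonical passages of $P$ and $Q$ that belong to the same block and are not both unmarked. Each nonzero term lies in exactly one rectangle. It corresponds to Type I if $\sigma$ is marked and to Type II otherwise.

It remains to check that a route has at most one canonical passage in each side of a rectangle. Suppose that $P$ has two in $A$, and take $\tau\in B$. Both meet $\tau$. By consistency, $P$ joins them along $\tau$, which stays inside the block. This contradicts their maximality. The same argument applies to $B$. □

We can now state the result of this section.

**Theorem 3.5.** *In expected polynomial time one can compute vectors $u_P$ and $w_Q$, indexed by routes, such that*
$$\Lambda(P,Q)=\langle u_P,w_Q\rangle,\qquad\|u_P\|_2\le1,\qquad\|w_Q\|_2=O(n^{1/4}\log^4n).$$

*Proof:* By Lemmas 3.1 and 3.3, there are $x=O(\log^4n)$ and $y=O(\sqrt n\log^4n)$ with the following property. A route contributes to at most $x$ $p$-sums of Type I and $y$ of Type II. It reads at most $y$ of Type I and $x$ of Type II.

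Use one coordinate per $p$-sum. Where $P$ contributes, set $u_P$ to $1/\sqrt{2x}$ for Type I and $1/\sqrt{2y}$ for Type II. Where $Q$ reads, set $w_Q$ to $\sqrt{2x}$ and $\sqrt{2y}$ respectively. All other entries are zero. Lemma 3.4 gives the inner product, and $\|u_P\|_2^2\le1$ and $\|w_Q\|_2^2\le4xy$. □

## IV. Private Range Queries from the $p$-sums

### A. Adding noise

A trip may contribute to about $\sqrt n$ $p$-sums of Type II, so independent Laplace noise would be too large. We use Gaussian noise, and recover pure privacy with the sparse Laplace perturbation of [18]. The Gaussian case has a short direct proof.

**Lemma 4.1.** *Let $u_1,\dots,u_N$ be vectors of Euclidean norm at most $1$. Let $0<\eta<1$, $T=4+\sqrt{2\ln(1/\eta)}$ and $\lambda>0$. Independently, let each $\xi_j$ be standard Laplace with probability $\eta$ and zero otherwise, and let $g$ be a standard Gaussian vector. Put*
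$$F(X)=\sum_j(X_j+\lambda\xi_j)u_j+\lambda g.$$
*Then $\Pr[F(X)\in H]\le e^{T\|X-X'\|_1/\lambda}\Pr[F(X')\in H]$ for all $X,X'\in\mathbb R^N$ and all measurable $H$.*

*Proof:* It suffices to change one coordinate $j$. In distribution, $g=\gamma u_j+g'$ with independent $\gamma\sim\mathcal N(0,1)$ and $g'\sim\mathcal N(0,I-u_ju_j^{\top})$. So $F(X)$ is a randomized function of $X_j+\lambda(\xi_j+\gamma)$, and this function does not otherwise depend on $X_j$.

The density of $\xi_j+\gamma$ is $f=(1-\eta)\varphi+\eta\psi$, where $\varphi$ is the normal density and $\psi(t)=\frac12\mathbb E e^{-|t-\gamma|}$. We show that $|f'|\le Tf$, which proves the lemma.

We have $|\psi'|\le\psi$, and Jensen's inequality gives $\psi(t)\ge\frac12e^{-|t|-\mathbb E|\gamma|}\ge\frac15e^{-|t|}$. If $|t|\le T$, then $|\varphi'(t)|\le T\varphi(t)$ and the claim follows. If $|t|>T$, then $t^2/2-2|t|\ge\ln(1/\eta)$, so
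$$|\varphi'(t)|\le\tfrac15e^{|t|-t^2/2}\le\tfrac\eta5e^{-|t|}\le\eta\psi(t).$$
In this case $|f'|\le2\eta\psi\le Tf$. □

### B. From ranges to routes

We encode the database as two integer vectors $X$ and $Z$ indexed by routes. For each bounded face $f$, fix a route $\Gamma_f$ from a data stub in the outer face to a data stub in $f$. Let $z_f$ be $+1$ at $\Gamma_f$, $-1$ at its reverse, and zero elsewhere. For the outer face let $z_f=0$.

- An event in face $f$ adds $z_f$ to $Z$.
- A trip is extended, by a fixed rule, to a route between two distinct data stubs. It adds $1$ to that coordinate of $X$. It also adds $z_f$ to $Z$, where $f$ is the face containing its first stub.

One record changes $(X,Z)$ by at most $3$ in $\ell_1$ norm. Write $\Lambda(X,Q)=\sum_PX_P\Lambda(P,Q)$.

**Lemma 4.2.** *For a $2D$ range $R$ of complexity $k$, there are at most $k$ routes $Q_j$ with $c(R)=\sum_j\Lambda(X+Z,Q_j)$. For a $1D$ range of complexity $k$, there are at most $2k$ routes $Q_j$ with $c(R)=\sum_j\Lambda(X,Q_j)$. The routes do not depend on the data.*

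*Proof:* Direct the boundary of a $2D$ range counterclockwise, and split it into at most $k$ shortest paths, each with at least one edge. At each junction, take the query stub in the corner just before the outgoing edge in counterclockwise order. End the incoming path and start the outgoing path with this stub. This gives routes $Q_j$.

The sets $\mathrm{Right}(Q_j)$ and the chosen stubs partition the darts that point out of $R$ from its boundary. A route $P$ between data stubs uses no query stub. So $e(P)=\sum_j\Lambda(P,Q_j)$ counts the vertices of $P$ in $R$ whose in-dart lies outside $R$. Every visit of $P$ to $R$ starts at such a vertex, unless it starts at the first vertex of $P$ and the first stub lies in $R$. Hence
$$\#\text{visits of }P=e(P)+[\text{the first stub of }P\text{ lies in }R].$$

The route $\Gamma_f$ and its reverse make equally many visits. Applying the identity to both gives $\sum_j\Lambda(z_f,Q_j)=[f\subset R]$. Summing over the records proves the first formula.

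For a $1D$ range, attach a query stub to each end, and split the path as above once for each direction. At a vertex of $R$, every dart not used by $R$ lies to the right of exactly one direction. So $\sum_j\Lambda(P,Q_j)$ counts the common vertices that $P$ does not enter along an edge of $R$. This is the number of visits. Face events contribute nothing. □

### C. The mechanism

**Theorem 4.3.** *Let $G$ be an undirected planar graph on $n$ vertices with unique shortest paths, and let $0<\varepsilon\le1$ and $0<\delta<1/2$. There is a mechanism, running in expected polynomial time, that is $\varepsilon$-differentially private with respect to any one event or any one trip along a shortest path. With probability at least $1-\delta$, simultaneously for all $k$, it answers every $1D$ and $2D$ range of complexity $k$ with error*
$$O\Big(\frac k\varepsilon\,n^{1/4}\log^4n\,\log\frac n\delta\Big).$$

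*Proof:* Use the vectors of Theorem 3.5 in Lemma 4.1, with $\eta=\delta/(4N)$ and $\lambda=3T/\varepsilon$. Release $F(X)$ and $F(Z)$ with independent noise. One record changes $(X,Z)$ by at most $3$, so the release is $\varepsilon$-differentially private.

Estimate $\Lambda(X,Q)$ by $\langle F(X),w_Q\rangle$, and likewise for $Z$. With probability at least $1-\delta/2$, all the variables $\xi_j$ are zero. The error of each of the $2N$ estimates is then Gaussian with standard deviation $\lambda\|w_Q\|_2$. With probability at least $1-\delta/2$, each is at most
$$\lambda\|w_Q\|_2\sqrt{2\ln(8N/\delta)}=O\big(\varepsilon^{-1}n^{1/4}\log^4n\log(n/\delta)\big).$$
By Lemma 4.2, each range needs at most $2k$ estimates. □

**Journeys with several legs.** Suppose that each record is a walk made of at most $m$ shortest paths, and that a visit is a maximal subwalk inside $R$. Encode the walk as its legs, minus a one-vertex trip at each intermediate stop. This gives the correct count and changes $(X,Z)$ by at most $6m$. Theorem 4.3 therefore holds for such walks with the error multiplied by $O(m)$.

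## V. Storage and Query Time

The $p$-sums can be discarded once the noise has been added. We use the following result of Long and Pettie [13, Theorem 1.1]. For a weighted planar digraph on $n$ vertices without negative cycles, an exact distance oracle can be built in $n^{3/2+o(1)}$ time. It can have either $n^{1+o(1)}$ space and $\log^{2+o(1)}n$ query time, or $n\log^{2+o(1)}n$ space and $n^{o(1)}$ query time.

**Theorem 5.1.** *Suppose that the edge lengths are integers, and that each of them, as well as a public bound $U$ on the number of records, fits in $O(1)$ machine words. Then the guarantees of Theorem 4.3 hold for a release of $O(n)$ words. The release can be indexed in $n^{1+o(1)}$ space with query time $k\log^{2+o(1)}n$, or in $n\log^{2+o(1)}n$ space with query time $kn^{o(1)}$. A range is specified by the ends of its $k$ shortest paths in order, counterclockwise in $2D$.*

*Proof:* For the subdivision in Section II-A, use distinct multiples of $1/(12n)$ below $1/4$ as the offsets from an end of each edge. This creates no ties, and rescaling restores integer lengths.

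We treat $X$; the vector $Z$ is handled in the same way. Let $\theta(d)=\sum_PX_P[d\in\mathrm{In}(P)]$ for each dart $d$. Then $|\theta(d)|\le U$ and $\Lambda(X,Q)=\sum_{d\in\mathrm{Right}(Q)}\theta(d)$.

By linear programming, find $\hat\theta$ with entries in $[-U,U]$ whose sums over the sets $\mathrm{Right}(Q)$ have the least maximum deviation from the noisy estimates. Since $\theta$ is feasible, the maximum error at most doubles. Rounding $\hat\theta$ to multiples of the reciprocal of the number of darts adds at most $1$. We release $\hat\theta$, scaled to integers. This is post-processing, so privacy is unchanged.

Next, build a planar digraph with one node per dart. The darts of each vertex form a directed counterclockwise cycle, and each edge gives two opposite arcs between its darts. Label the cycle arc into $d$ with $\hat\theta(d)$, and the edge arc out of $d$ with $-\hat\theta(d)$. Give each arc the length
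$$W'w+W+\text{label},$$
where $w$ is the edge length for an edge arc and $0$ for a cycle arc. Here the integer $W$ exceeds twice the sum of the absolute labels. The number $W'$ is a multiple of $W$ that exceeds the sum of $W+\text{label}$ over all arcs.

A shortest path between the end stubs of a route $Q$ minimizes the total of $w$, so it follows $Q$. On each cycle it passes exactly the darts to the right of $Q$. Its labels therefore add up to $\sum_{d\in\mathrm{Right}(Q)}\hat\theta(d)$ plus the value of $\hat\theta$ at the last stub. This sum has absolute value less than $W/2$, so it can be read from the distance modulo $W$.

To choose the stubs in Lemma 4.2, we need the first edge of $P(u,v)$. Take a second copy of the digraph, and add inside each cycle a center with an arc to every dart of that cycle. Label these arcs by the indices of their darts, label all other arcs $0$, and define lengths as before, with $w=0$ on the new arcs. A shortest path from the center of $u$ to a dart at $v$ minimizes first the total of $w$ and then the number of arcs. It therefore goes directly to the first dart of $P(u,v)$, whose index is the distance modulo $W$.

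Each range now costs $O(k)$ distance queries in planar digraphs of size $O(n)$. □

## VI. Lower Bounds

Both lower bounds rest on one reconstruction argument, in the spirit of [14], [15]. Put $M=\lfloor1/\varepsilon\rfloor$.

**Lemma 6.1.** *Let $A$ be a matrix with $d$ columns, each associated with a distinct record, and with at least $\rho\ge1$ singular values of at least $\mu$. Let $p=\rho/(2e^4d)$. Independently, let each $\zeta_j$ be $\pm1$ with probability $p/2$ each, and $0$ otherwise. Run an $\varepsilon$-differentially private mechanism on $M(1+\zeta_j)$ copies of each record $j$. Then every function $Y$ of its output satisfies*
$$\mathbb E\|Y-A\zeta\|_2^2\ge\mu^2\rho^2/(4e^4d).$$

*Proof:* Changing $\zeta_j$ changes at most $2M$ records. By privacy and independence, $\Pr[\zeta_j\ne0\mid\text{output}]\le e^2p$. So $\bar\zeta=\mathbb E[\zeta\mid\text{output}]$ satisfies $\|\bar\zeta\|_2^2\le e^4p^2d=p\rho/2$. Let $\Pi$ project onto the top $\rho$ right singular vectors. Conditional expectation minimizes squared error, so
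$$\mathbb E\|Y-A\zeta\|_2^2\ge\mu^2\,\mathbb E\|\Pi(\zeta-\bar\zeta)\|_2^2=\mu^2\big(p\rho-\mathbb E\|\Pi\bar\zeta\|_2^2\big)\ge\mu^2p\rho/2.\qquad\square$$

### A. Planar graphs

For $1D$ ranges with $k=1$, the following bound is due to [2], up to logarithmic factors. Our graph realizes the consistent digital segments of Christ, Pálvölgyi and Stojaković [6] as shortest paths.

**Theorem 6.2.** *For every large $n$ there is an $n$-vertex planar graph with unique shortest paths and the following property. Let $k\le\sqrt n$. Suppose that an $\varepsilon$-differentially private mechanism answers all $1D$ ranges of complexity $k$ within error $\alpha$ with probability at least $1-1/n$, on every database of edge events. Then $\alpha=\Omega(kn^{1/4}/(\varepsilon\log^2n))$. The same holds for face events and $2D$ ranges when $k\ge8$.*

*Proof:* **The graph.** Let $K$ be the largest power of two with $(K+2)(2K+1)\le n$. Let $\pi$ be the bit-reversal permutation of $\{0,\dots,K-1\}$. The vertices are the integer points $(s,y)$ with $-1\le s\le K$ and $0\le y\le2K$. There are three kinds of edges:

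- flat edges $(s,y)(s+1,y)$, of length $1$;
- rising edges $(s,y)(s+1,y+1)$ for $s\ge0$, of length $1+\pi(s)/K^2$;
- vertical edges $(s,y)(s,y+1)$ for $s\in\{-1,0,K\}$, of length $1$.

Add a pendant path in the outer face to reach $n$ vertices.

For $0\le a<K$ and $0\le b\le K$, let $P_{a,b}$ run from $(0,b)$ to $(K,b+a)$, rising exactly at the steps $s$ with $\pi(s)<a$. Its length is less than $K+1$, and it uses the $a$ cheapest steps for rising. So it is the unique shortest path between its ends. Vertical paths and single flat edges are also unique shortest paths. A small perturbation of the lengths preserves these facts and removes all other ties.

**The matrix.** The rows of $A$ are the pairs $(a,b)$ with $0\le a,b<K$. In $1D$, the columns are the flat and rising edges with $s\ge0$, and row $(a,b)$ is the indicator of $P_{a,b}$. In $2D$, the columns are the faces containing the points $(s,y+\frac12)$ with $0<s<K$ and $0\le y<2K$. Row $(a,b)$ then indicates the faces in the strip between $P_{a,b}$ and $P_{a,b+1}$, which are those with $(s,y)\in P_{a,b}$.

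In both cases $A$ has $\Theta(K^2)$ columns, and each row has $K-1$ or $K$ ones. Each entry of $AA^\top$ is at most the number of common vertices of the two paths.

Distinct paths with the same $a$ are disjoint. Let $a'-a=\Delta>0$. The height of $P_{a',b'}$ above $P_{a,b}$ grows by one at each step with $a\le\pi(s)<a'$, and is otherwise constant. So for a fixed path, at most $\Delta+1$ translates of the other meet it. The interval $[a,a')$ contains a dyadic interval of length $2^j\ge\Delta/4$, whose preimage under $\pi$ is a residue class modulo $K/2^j$. The two paths therefore share at most $4K/\Delta$ vertices. Hence
$$\|AA^\top\|_F^2\le K^2\Big(K^2+2\sum_{\Delta=1}^K(\Delta+1)\frac{16K^2}{\Delta^2}\Big)=O(K^4\log K).$$

The trace of $AA^\top$ is at least $K^3/2$, so its eigenvalues of size at least $K/4$ sum to at least $K^3/4$. By Cauchy–Schwarz there are $\Omega(K^2/\log K)$ of them. Apply Lemma 6.1 with $\mu=\sqrt K/2$ and $\rho=\Theta(K^2/\log K)$. Then $p=O(1/\log K)$, and every estimator $Y$ satisfies
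$$\mathbb E\|Y-A\zeta\|_2^2=\Omega(K^3/\log^2K).\tag{1}$$

**The ranges.** Fix $a$ and a nonempty set $B$ of at most $t$ values of $b$, all of the same parity. In $1D$, join the paths $P_{a,b}$, $b\in B$, in order, by vertical paths alternately on the right and on the left. This gives a simple path of complexity $2t-1$. In $2D$, attach the corresponding strips to the rectangle $[-1,0]\times[0,2K]$. This gives a comb of complexity $4t+4$.

In both cases we can take $t=\Theta(k)$. The connecting parts carry no events, so the count of the range is the sum of the rows $(a,b)$, $b\in B$, applied to the database.

**The estimator.** Given the output, choose $\hat\zeta\in\{-1,0,1\}^d$ whose database has all counts within $\alpha$ of the answers, or $0$ if there is none. Let $E=A(\hat\zeta-\zeta)$. When the mechanism succeeds, $|\sum_{b\in B}E_{a,b}|\le2\alpha/M$ for all $a$ and $B$ as above. For each $a$, split the values of $b$ by parity and by the sign of $E_{a,b}$ into at most $K/t+4$ such sets. This gives $\|E\|_1=O(K^2\alpha/(kM))$.

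Since $p=O(1/\log K)$, Bernstein's inequality gives a constant $c_0$ such that $\|A\zeta\|_\infty\le c_0\sqrt K$ with probability $1-O(K^{-2})$. Let $Y$ be $A\hat\zeta$ with its entries clipped to $[-c_0\sqrt K,c_0\sqrt K]$.

If this bound holds and the mechanism succeeds, then $\|Y-A\zeta\|_2^2\le2c_0\sqrt K\|E\|_1$. The remaining outcomes have probability $O(K^{-2})$ and squared error $O(K^4)$. Therefore
$$\mathbb E\|Y-A\zeta\|_2^2=O\big(K^{5/2}\alpha/(kM)+K^2\big).$$
Comparing with (1) gives $\alpha=\Omega(kM\sqrt K/\log^2K)$, and $K=\Theta(\sqrt n)$. □

### B. General graphs

For single events, planar and general graphs have the same exponent [1], [2]. For trips they differ. The proof uses the classical grid of points and lines, which Chen et al. [5] used for private distances.

**Theorem 6.3.** *For every large $n$ there is an $n$-vertex undirected graph with unique shortest paths and the following property. Suppose that an $\varepsilon$-differentially private mechanism reports, for all shortest paths, the number of trips that meet them, within error $\alpha$ with probability at least $1-1/n$ on every database. Then $\alpha=\Omega(n^{1/3}/\varepsilon)$.*

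*Proof:* Let $q=\lfloor(n/8)^{1/3}\rfloor$. Take the integer points of $[0,q)\times[0,8q^2)$, and join all pairs in consecutive columns by edges of Euclidean length. The $d=16q^3$ lines $y=as+b$ with integers $0\le a<4q$ and $0\le b<4q^2$ are unique shortest paths. Pad the graph to $n$ vertices and break the other ties as before. Use the lines both as trips and as ranges.

Let $J$ be the line–point incidence matrix. Two lines share at most one point, so the query matrix is $A=JJ^\top-(q-1)I$. There are only $d/2$ points. Hence $A$ has the eigenvalue $-(q-1)$ with multiplicity at least $d/2$. Lemma 6.1 gives $\mathbb E\|Y-A\zeta\|_2^2=\Omega(dq^2)$ for every estimator $Y$.

The row sums of $A$ are at most $4q^2$. To form $Y$, divide the answers by $M$, subtract $A\mathbf 1$, and clip to $[-4q^2,4q^2]$. Then
$$\mathbb E\|Y-A\zeta\|_2^2\le d\big((\alpha/M)^2+64q^4/n\big)\le d\big((\alpha/M)^2+8q\big).$$
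Thus $\alpha=\Omega(Mq)$. □

## VII. Conclusion

On undirected planar graphs with unique shortest paths, whole shortest-path trips can be protected with the same worst-case error as single events, up to logarithmic factors. This holds for both $1D$ and $2D$ ranges, and it fails on general graphs.

Several questions remain. The upper and lower bounds differ by a polylogarithmic factor, and we have not evaluated the mechanism on real road data. It relies on a trusted curator, so a distributed version in the spirit of [11] would be useful. For ranges that a trip can enter repeatedly, we count visits and leave open the count of distinct trips. The optimal exponent for trips in minor-free and general graphs is also open.

## References

[1] V. Ashvinkumar, A. Bernstein, C. Deng, J. Gao, and N. Wein. Low sensitivity hopsets. In *ITCS*, 2025. arXiv:2407.10249.

[2] G. Bodwin, C. Deng, J. Gao, G. Hoppenworth, J. Upadhyay, and C. Wang. The discrepancy of shortest paths. In *ICALP*, 2024. arXiv:2401.15781.

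[3] T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM Trans. Inf. Syst. Secur.*, 14(3), 2011.

[4] B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.*, 4, 1989.

[5] J. Y. Chen, B. Ghazi, R. Kumar, P. Manurangsi, S. Narayanan, J. Nelson, and Y. Xu. Differentially private all-pairs shortest path distances: Improved algorithms and lower bounds. In *SODA*, 2023.

[6] T. Christ, D. Pálvölgyi, and M. Stojaković. Consistent digital line segments. *Discrete Comput. Geom.*, 47, 2012.

[7] C. Deng, J. Gao, J. Upadhyay, and C. Wang. Differentially private range query on shortest paths. In *WADS*, 2023.

[8] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[9] M. Fanaeepour and B. I. P. Rubinstein. Differentially-private counting of users' spatial regions. arXiv:1609.07983, 2016.

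[10] S. Ghane, L. Kulik, and K. Ramamohanarao. A differentially private algorithm for range queries on trajectories. arXiv:1907.08038, 2019.

[11] A. Ghosh, J. Ding, R. Sarkar, and J. Gao. Differentially private range counting in planar graphs for spatial sensing. In *IEEE INFOCOM*, 2020.

[12] N. Linial, S. Mendelson, G. Schechtman, and A. Shraibman. Complexity measures of sign matrices. *Combinatorica*, 27(4), 2007.

[13] Y. Long and S. Pettie. Planar distance oracles with better time-space tradeoffs. In *SODA*, 2021. arXiv:2007.08585.

[14] S. Muthukrishnan and A. Nikolov. Optimal private halfspace counting via discrepancy. In *STOC*, 2012.

[15] A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: The sparse and approximate cases. In *STOC*, 2013.

[16] W. Pugh. Skip lists: A probabilistic alternative to balanced trees. *Commun. ACM*, 33(6), 1990.

[17] R. Sarkar and J. Gao. Differential forms for target tracking and aggregate queries in distributed networks. *IEEE/ACM Trans. Netw.*, 21(4), 2013.

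[18] Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.
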